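# ROTATION-COORDINATE DENSITY ESTIMATION ON SPHERES: A SHORT PROOF OF THE CORRECTED BIAS EXPANSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the rotation-coordinate kernel density estimator of Djaouani and Djerfi on the two-dimensional sphere. Their main result, a second-order bias expansion away from the poles, is false as printed: the term $-f$ in the bias operator must be replaced by $-\frac{11}{12}f$. We give a short, self-contained proof of the corrected expansion under the original hypotheses, namely a $C^2$ density and a bounded integrable radial kernel with positive mass and finite second moment. The proof uses one exact change of variables, Taylor's formula and dominated convergence. The same calculation gives the variance, the mean squared error and consistency, uniformly on compact sets that avoid the poles.

**Keywords.** Directional statistics, kernel density estimation, rotation coordinates, bias expansion.

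**2020 Mathematics Subject Classification.** Primary 62G07; Secondary 62G20, 62R30.

## 1. INTRODUCTION

A kernel estimator for data on a curved space depends on a choice of distance. Two distances that agree to first order give the same leading variance, but they need not give the same leading bias. This matters for directional data, where geodesic, chordal and coordinate-based distances are all in use.

Kernel estimation on spheres was developed in [2, 5], and an intrinsic version for Riemannian manifolds appears in [9]. When the distance comes from an ambient space, the second-order expansion is known to contain a curvature term that multiplies the density itself; see [3, Lemma 8], [6, 11] and, more recently, [1, Theorem 3.5] and [8]. These works treat Gaussian or other regular, rapidly decaying kernels by expanding the distance, the volume element and the kernel in local coordinates. The corresponding term in the volume of a small extrinsic ball was computed in [7].

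This paper concerns the estimator $\widehat f_h^O$ of Djaouani and Djerfi [4]. They lift each observation on $\mathbb S^2$ to a rotation $R_z(\phi)R_x(\theta)$ and smooth with the distance of $SO(3)$. Their main result [4, Theorems 4.2 and 4.3] asserts that, away from the poles,

$$\mathbb E\widehat f_h^O=f+\frac{h^2m_2(K)}{4m_0(K)}\,\mathcal Lf+o(h^2),\qquad \mathcal Lf=f_{\theta\theta}+f_{\phi\phi}+2\cot\theta\,f_\theta-f, \tag{1.1}$$

where $m_0(K)$ and $m_2(K)$ are the mass and the second moment of the kernel.

Formula (1.1) cannot be proved as it stands, because it omits the curvature term. The correct operator is $\mathcal L+\frac1{12}$, and (1.1) fails at every non-polar point where $m_2(K)f\neq0$. We prove the statement with this one constant corrected, keeping its hypotheses and its $o(h^2)$ remainder. As in [4], no asymptotic claim is made at the poles.

The argument in [4] localizes the integral and approximates the distance inside the kernel. It does so for the bias, again for the variance, and again for the pole correction. Our proof needs neither step. The distance is a constant multiple of the polar radius on an auxiliary hemisphere, so polar coordinates there make the kernel exactly radial on the whole domain. The kernel is never perturbed, differentiated or truncated, and no curvature is computed.

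The two ingredients are classical. The half-angle identity (2.3) is Rodrigues' composition formula [10] for perpendicular axes, which is also the spherical Pythagorean theorem. Integration in polar coordinates about the evaluation point is the usual device in spherical kernel estimation [2, 5].

For a $C^2$ density and a bounded integrable radial kernel with positive mass and finite second moment, we obtain the following away from the poles:

- a short proof of the corrected bias expansion, which allows the kernel to be discontinuous, signed and of unbounded support;
- the exact condition under which (1.1) holds, and a change of normalization that makes it hold in all cases;
- the variance, mean squared error and consistency results of [4], together with the bias of their pole-corrected estimator.

Section 2 contains the change of variables, and Section 3 recalls the estimators. The expansions are proved in Section 4. Section 5 confirms the corrected constant by a separate calculation, and Section 6 concludes.

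## 2. GEOMETRIC FRAMEWORK

Write

$$R_x(\theta)=\begin{pmatrix}1&0&0\\0&\cos\theta&-\sin\theta\\0&\sin\theta&\cos\theta\end{pmatrix},\qquad R_z(\phi)=\begin{pmatrix}\cos\phi&-\sin\phi&0\\ \sin\phi&\cos\phi&0\\0&0&1\end{pmatrix},$$

and $\Psi(\theta,\phi)=R_z(\phi)R_x(\theta)$. For $\theta\in[0,\pi]$ and $\phi$ modulo $2\pi$, the point

$$\Psi(\theta,\phi)e_3=(\sin\theta\sin\phi,\,-\sin\theta\cos\phi,\,\cos\theta)$$

runs over $\mathbb S^2$, with surface measure $d\sigma=\sin\theta\,d\theta\,d\phi$. The distance used in [4] is $d(R,R')=\sqrt2\,\alpha$, where $\alpha\in[0,\pi]$ is determined by

$$\operatorname{tr}(R^\top R')=1+2\cos\alpha .$$

**Proposition 2.1.** *The points $(a,b)\neq(0,0)$ of the square $(-\pi,\pi)^2$ can be parametrized bijectively by $(r,\omega)\in(0,\pi)\times[0,2\pi)$ so that, for every $(\theta_0,\phi_0)$,*

$$d\big(\Psi(\theta_0,\phi_0),\Psi(\theta_0+a,\phi_0+b)\big)=\sqrt2\,r,\qquad da\,db=J\,r\,dr\,d\omega,\qquad J=\frac{2\sin(r/2)}{r\cos(a/2)}. \tag{2.1}$$

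*As $r\to0$, uniformly in $\omega$,*

$$(a,b)=r(\cos\omega,\sin\omega)+O(r^3),\qquad J=1+r^2\Big(\frac{\cos^2\omega}{8}-\frac1{24}\Big)+O(r^4). \tag{2.2}$$

*Proof.* The relative rotation $R_x(-\theta_0)R_z(b)R_x(\theta_0+a)$ has the same trace as $R_z(b)R_x(a)$, whose diagonal entries are $\cos b$, $\cos a\cos b$ and $\cos a$. Its angle $\alpha$ therefore satisfies $2+2\cos\alpha=(1+\cos a)(1+\cos b)$, that is,

$$\cos\frac\alpha2=\cos\frac a2\,\cos\frac b2. \tag{2.3}$$

Regard $a/2$ and $b/2$ as latitude and longitude on the open unit hemisphere $\{x_1>0\}$. Let $(r/2,\omega)$ be polar coordinates about its centre $(1,0,0)$:

$$\Big(\cos\frac a2\cos\frac b2,\ \sin\frac a2,\ \cos\frac a2\sin\frac b2\Big)=\Big(\cos\frac r2,\ \sin\frac r2\cos\omega,\ \sin\frac r2\sin\omega\Big).$$

The first component and (2.3) give $r=\alpha$. Writing the area element of the hemisphere in both systems gives

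$$\tfrac14\cos(a/2)\,da\,db=\tfrac12\sin(r/2)\,dr\,d\omega,$$

which proves (2.1).

The same three components give $\sin(a/2)=\sin(r/2)\cos\omega$ and $\tan(b/2)=\tan(r/2)\sin\omega$, hence the first part of (2.2). The second part follows from $2\sin(r/2)/r=1-r^2/24+O(r^4)$ and $1/\cos(a/2)=1+a^2/8+O(a^4)$. $\square$

## 3. STATISTICAL MODEL AND ESTIMATOR

The data $X_i=\Psi(\theta_i,\phi_i)e_3$, $1\le i\le n$, are independent with common density $f$ relative to $\sigma$. Put $R_i=\Psi(\theta_i,\phi_i)$. The pair $(\theta_i,\phi_i)$ has law $2g\,d\theta\,d\phi$, where

$$g(\theta,\phi)=\tfrac12f(\theta,\phi)\sin\theta$$

is the lifted density of [4]. We take $g$ to be $2\pi$-periodic in $\phi$ and zero for $\theta\notin[0,\pi]$.

For a function $H$ on $[0,\infty)$, set

$$m_0(H)=\int_{\mathbb R^2}H(\|u\|)\,du,\qquad m_2(H)=\int_{\mathbb R^2}u_1^2H(\|u\|)\,du=\frac12\int_{\mathbb R^2}\|u\|^2H(\|u\|)\,du.$$

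For the kernel $K$ we also write

$$R(K)=m_0(K^2),\qquad \kappa=\frac{m_2(K)}{4m_0(K)}.$$

Fix an evaluation point $(\theta_0,\phi_0)$ with $0<\theta_0<\pi$. Let $R_0=\Psi(\theta_0,\phi_0)$ and $D_i=d(R_0,R_i)$. The estimators of $g$ and $f$ at this point are

$$\widehat g_h=\frac1{nh^2m_0(K)}\sum_{i=1}^nK(D_i/h),\qquad \widehat f_h^O=\frac{2}{\sin\theta_0}\,\widehat g_h. \tag{3.1}$$

**Pole-corrected normalization.** The second estimator of $f$ in [4] divides by the integral of the kernel over the sphere:

$$\widehat f_h^{PC}=\frac1{nB_h}\sum_{i=1}^nK(D_i/h),\qquad B_h=\int_{\mathbb S^2}K\big(d(R_0,\Psi(\theta,\phi))/h\big)\,d\sigma. \tag{3.2}$$

## 4. ASYMPTOTIC PROPERTIES

The hypotheses are those of [4]:

- **(A1)** $f\in C^2(\mathbb S^2)$.
- **(A2)** $K:[0,\infty)\to\mathbb R$ is bounded and measurable, $\int_{\mathbb R^2}(1+\|u\|^2)|K(\|u\|)|\,du<\infty$, and $m_0(K)>0$.
- **(A3)** $h=h_n\to0$ and $nh^2\to\infty$.

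Fix $\varepsilon\in(0,\pi/2)$. Throughout this section $\theta_0\in[\varepsilon,\pi-\varepsilon]$, the angle $\phi_0$ is arbitrary, and all remainders are uniform over these evaluation points. A subscript $0$ on a function denotes its value at $(\theta_0,\phi_0)$, and $\Delta=\partial_{\theta\theta}+\partial_{\phi\phi}$.

### 4.1. Bias

All the results of this section follow from one expansion, applied to $K$ and to $K^2$.

**Proposition 4.1.** *Assume (A1), and let $H$ be measurable with $\int_{\mathbb R^2}(1+\|u\|^2)|H(\|u\|)|\,du<\infty$. As $h\to0$,*

$$h^{-2}\,\mathbb EH(D_1/h)=m_0(H)\,g_0+\frac{h^2m_2(H)}4\Big(\Delta g+\frac g{12}\Big)_0+o(h^2).$$

*Proof.* In the coordinates of Proposition 2.1, define

$$Q(r)=\frac1{2\pi}\int_0^{2\pi}g(\theta_0+a,\phi_0+b)\,J\,d\omega\quad(0<r<\pi),\qquad Q(r)=0\quad(r\ge\pi).$$

Wherever the integrand is nonzero we have $|a|\le\pi-\varepsilon$, so that $J\le1/\sin(\varepsilon/2)$. Hence $Q$ is bounded. Since $\theta_0+(-\pi,\pi)$ contains $[0,\pi]$, formula (2.1) gives the exact identity

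$$\mathbb EH(D_1/h)=4\pi\int_0^\infty H\Big(\frac{\sqrt2\,r}{h}\Big)Q(r)\,r\,dr=h^2\int_{\mathbb R^2}H(\|u\|)\,Q\Big(\frac{h\|u\|}{\sqrt2}\Big)du. \tag{4.1}$$

Let $e=(\cos\omega,\sin\omega)^\top$. By (2.2) and Taylor's formula,

$$g(\theta_0+a,\phi_0+b)\,J=g_0+r\,(\nabla g)_0\cdot e+\frac{r^2}2e^\top(\nabla^2g)_0\,e+r^2g_0\Big(\frac{\cos^2\omega}8-\frac1{24}\Big)+o(r^2).$$

The remainder is uniform in $\omega$ and in the evaluation point, because $g$ and its first two derivatives are bounded and uniformly continuous for $\theta\in[\varepsilon/2,\pi-\varepsilon/2]$. The averages of $e$ and $ee^\top$ over $\omega$ are $0$ and $I/2$, and $\frac1{16}-\frac1{24}=\frac1{48}$. Therefore

$$Q(r)=g_0+\frac{r^2}4\Big(\Delta g+\frac g{12}\Big)_0+r^2\eta(r), \tag{4.2}$$

where $\eta(r)\to0$ uniformly as $r\to0$.

Let (4.2) define $\eta$ for all $r>0$. Since $Q$ is uniformly bounded, so is $\eta$. Thus the supremum $\eta^*(r)$ of $|\eta(s)|$, taken over $0<s\le r$ and over all evaluation points, is bounded, is nondecreasing, and tends to $0$ with $r$.

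Insert (4.2) into (4.1) and divide by $h^2$. The first two terms give the stated main terms. The third is at most

$$\frac{h^2}2\int_{\mathbb R^2}\|u\|^2\,|H(\|u\|)|\;\eta^*\Big(\frac{h\|u\|}{\sqrt2}\Big)du$$

in absolute value, and this is $o(h^2)$ by dominated convergence. $\square$

The next theorem is the corrected form of [4, Theorems 4.2 and 4.3].

**Theorem 4.2.** *Under (A1)–(A3), uniformly for $\theta_0\in[\varepsilon,\pi-\varepsilon]$ and all $\phi_0$,*

$$\mathbb E\widehat g_h=g_0+\kappa h^2\Big(g_{\theta\theta}+g_{\phi\phi}+\frac1{12}g\Big)_0+o(h^2),$$

$$\mathbb E\widehat f_h^O=f_0+\kappa h^2\Big(f_{\theta\theta}+f_{\phi\phi}+2\cot\theta\,f_\theta-\frac{11}{12}f\Big)_0+o(h^2).$$

*Proof.* The first formula is Proposition 4.1 with $H=K$, divided by $m_0(K)$. For the second, multiply by $2/\sin\theta_0$ and use

$$2\Delta g=\Delta(f\sin\theta)=\sin\theta\,(\Delta f+2\cot\theta\,f_\theta-f).\qquad\square$$

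**Corollary 4.3.** *Under (A1)–(A3), formula (1.1) holds at a non-polar point if and only if $m_2(K)f_0=0$. It holds at every non-polar point if the factor $m_0(K)$ in (3.1) is replaced by $m_0(K)+h^2m_2(K)/48$.*

*Proof.* The main terms of Theorem 4.2 and of (1.1) differ by $\kappa h^2f_0/12$. The new normalization multiplies the estimator by $(1+\kappa h^2/12)^{-1}$, which cancels this difference up to $O(h^4)$. $\square$

*Remark 4.4.* The term $g/12$ is lost in the proof of [4, Theorem 4.2] when $d/h=\|u\|+o(1)$ is replaced by $\|u\|$ inside $K$. That replacement changes the integral by a quantity of order $h^2$, which is the order being computed.

### 4.2. Variance, MSE and related consequences

The variance formulas of [4, Theorems 4.5 and 4.6] are correct. Proposition 4.1 gives them with the remainder $o(1/(nh^2))$ improved to $O(1/n)$.

**Theorem 4.5.** *Under the assumptions of Theorem 4.2,*

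$$\operatorname{Var}\widehat g_h=\frac{g_0\,R(K)}{nh^2\,m_0(K)^2}+O\Big(\frac1n\Big),\qquad \operatorname{Var}\widehat f_h^O=\frac{2f_0\,R(K)}{nh^2\sin\theta_0\;m_0(K)^2}+O\Big(\frac1n\Big).$$

*Proof.* Since $K$ is bounded, Proposition 4.1 applies to $K^2$ as well as to $K$. It gives

$$\mathbb E\big[K(D_1/h)^2\big]=h^2R(K)g_0+O(h^4),\qquad \big(\mathbb EK(D_1/h)\big)^2=O(h^4).$$

Subtract and divide by $nh^4m_0(K)^2$ to obtain the first formula. Multiplication by $4/\sin^2\theta_0$ gives the second. $\square$

**Corollary 4.6.** *Under the assumptions of Theorem 4.2,*

$$\operatorname{MSE}(\widehat f_h^O)=O(h^4)+O\Big(\frac1{nh^2}\Big),$$

*and $\widehat f_h^O\to f_0$ in probability. For $h\asymp n^{-1/6}$ the mean squared error is $O(n^{-2/3})$.*

*Proof.* Add the squared bias to the variance. The sum tends to zero by (A3), and convergence in mean square implies convergence in probability. $\square$

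When the leading bias and variance coefficients are both nonzero, the mean squared error has exact order $h^4+(nh^2)^{-1}$. In that case the bandwidth order $n^{-1/6}$ is optimal.

The pole correction needs no further integration. The following statement sharpens [4, Proposition 3.1].

**Corollary 4.7.** *Under the assumptions of Theorem 4.2,*

$$B_h=\frac{h^2}2m_0(K)\sin\theta_0\,\Big(1-\frac{11}{12}\kappa h^2+o(h^2)\Big),$$

$$\mathbb E\widehat f_h^{PC}=f_0+\kappa h^2\big(f_{\theta\theta}+f_{\phi\phi}+2\cot\theta\,f_\theta\big)_0+o(h^2).$$

*Theorem 4.5 and Corollary 4.6 remain true with $\widehat f_h^{PC}$ in place of $\widehat f_h^O$.*

*Proof.* Put $\lambda_h=2B_h/(h^2m_0(K)\sin\theta_0)$. By (3.1) and (3.2), $\lambda_h$ is $4\pi$ times the expectation of $\widehat f_h^O$ under the uniform density $1/(4\pi)$. Theorem 4.2 therefore gives

$$\lambda_h=1-\tfrac{11}{12}\kappa h^2+o(h^2).$$

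In particular $B_h>0$ for small $h$. The remaining claims follow from $\widehat f_h^{PC}=\widehat f_h^O/\lambda_h$. $\square$

## 5. AN EXPLICIT EXAMPLE

Since Theorem 4.2 contradicts a published formula, we check one case directly. This calculation uses only (2.3) and is not needed for the proofs above.

Take $f=1/(4\pi)$, $K=\mathbf 1_{[0,1]}$ and $\theta_0=\pi/2$. Then $m_0(K)=\pi$, $m_2(K)=\pi/4$ and $\kappa=1/16$. For small $\rho=h/\sqrt2$, (2.3) and (3.1) give

$$4\pi\,\mathbb E\widehat f_h^O=\frac1{\pi\rho^2}\iint_A\cos a\,da\,db,\qquad A=\Big\{(a,b)\in(-\pi,\pi)^2:\ \cos\frac a2\cos\frac b2\ge\cos\frac\rho2\Big\}.$$

The set $A$ lies in $[-\rho,\rho]^2$. It is star-shaped, because the product of cosines decreases along rays from the origin. In planar polar coordinates $(a,b)=t(\cos\beta,\sin\beta)$,

$$\cos\frac a2\cos\frac b2=\cos\frac t2+\frac{t^4}{96}\cos^2\beta\sin^2\beta+O(t^6),$$

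so the boundary of $A$ satisfies

$$t^2=\rho^2+\frac{\rho^4}{12}\cos^2\beta\sin^2\beta+O(\rho^6).$$

It follows that

$$\iint_A da\,db=\pi\rho^2+\frac{\pi\rho^4}{96}+O(\rho^6),\qquad \iint_Aa^2\,da\,db=\frac{\pi\rho^4}4+O(\rho^6).$$

Using $\cos a=1-a^2/2+O(a^4)$, we obtain

$$4\pi\,\mathbb E\widehat f_h^O=1+\frac{\rho^2}{96}-\frac{\rho^2}8+O(\rho^4)=1-\frac{11}{192}h^2+O(h^4).$$

This agrees with Theorem 4.2, whereas (1.1) predicts $1-\frac{12}{192}h^2+o(h^2)$.

## 6. CONCLUSION

In half-angle variables, the rotation-coordinate distance is a multiple of the polar radius on a hemisphere. This gives the exact formula (4.1), and the single expansion (4.2) then yields the bias, variance and consistency away from the poles under (A1)–(A3).

The bias operator of [4] must be changed from $\mathcal L$ to $\mathcal L+\frac1{12}$. The variance formulas, the mean squared error bound and the consistency theorem of [4] are unaffected. The pole-corrected normalization removes the zeroth-order term of the bias operator, as is known for normalized kernel smoothers in other settings [1, 3].
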